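# RETRIEVING A PARETO SURFACE FROM NORMAL SIMULATION OUTPUT: SECOND-ORDER OPTIMAL SEQUENTIAL ALLOCATION UNDER SCALARIZED REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budget of $n$ replications is spent sequentially on finitely many systems with $d\ge2$ objectives. A Chebyshev weight is then drawn from a smooth density, and the system recommended for that weight is implemented. We determine the optimal expected regret to within $o(n^{-2}\ln n)$, for normal output with known covariance matrices and unknown, generic means with at least two Pareto systems. The Pareto systems should share the budget according to an explicit square-root law. A non-Pareto system $j$ should receive about $2\ln n/S_j$ replications, where $S_j$ is its score in the SCORE framework. A single procedure attains both laws without knowing the means. When regret is averaged over small neighborhoods of the means, no sequential procedure improves on its leading term, and none improves on its logarithmic term without losing polynomially more elsewhere. Any procedure that matches it must follow both laws.

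## 1 INTRODUCTION

A multi-objective simulation study usually ends with a choice. The analyst reports a Pareto surface, and a decision-maker, whose preferences were unknown during the study, selects a system from it. Feldman, Hunter, and Pasupathy (2015) asked how to spend a simulation budget so that the retrieved surface is as faithful as possible. They used Chebyshev scalarization to analyze the probability of misclassifying a system. The allocation that maximizes its decay rate solves a bi-level program with non-convex inner problems.

That paper was a step toward SCORE allocations (Pasupathy et al. 2014), which Feldman and Hunter (2018) and Applegate et al. (2020) later developed for several objectives. SCORE samples each non-Pareto system in inverse proportion to its *score*, a large deviations distance to the non-dominated region.

Two gaps remain in this theory. First, it compares static allocations computed from the true means, whereas an implementation must learn the means. Even with one objective, the optimal static exponent cannot in general be attained at all configurations by a sequential procedure (Degenne 2023; see also Li and Wan 2026). Second, the score law is justified through a limit in which the number of systems grows.

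We close both gaps for a different criterion, in which scalarization measures the deviation itself. The criterion is the decision-maker's loss from acting on the retrieved surface, averaged over Chebyshev weights. It decays like $1/n$, because some weights always lie near a tie between two Pareto systems. Its optimal leading constant has a closed form and requires no bi-level program. The score law appears in a correction of order $n^{-2}\ln n$, where it is exactly optimal for any fixed number of systems. Table 1 places the result among earlier guarantees.

Table 1: Guarantees for multi-objective selection on finite sets.

| Work | Criterion | Guarantee |
|---|---|---|
| Feldman et al. (2015), Applegate et al. (2020) | Misclassification, fixed budget | Best static exponent, means known |
| Kone et al. (2024) | Misclassification, fixed budget | Sequential, worst-case exponent up to a logarithmic factor |
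| Crepon et al. (2024), Kone et al. (2025) | Sample size, fixed confidence | Sequential, first-order optimal |
| This paper (normal output, known covariances) | Scalarized regret, fixed budget | Sequential, second-order optimal in local averages |

Averaging over weights is an established idea. It underlies the R indicators of Hansen and Jaszkiewicz (1998), the selection procedure of Frazier and Kazachkov (2011), and the random scalarizations of Paria, Kandasamy, and Póczos (2019). The square-root law is a form of Neyman allocation. Armstrong (2022) gives first-order efficiency bounds for adaptive designs in estimation, and Woodroofe and Hardwick (1990) obtain second-order results for a sequential estimation problem. Ryzhov (2016) showed that inverse-squared-gap ratios among inferior systems emerge from expected improvement sampling. Our logarithmic lower bound uses the change of measure of Lai and Robbins (1985). We know of no earlier second-order optimality theorem for multi-objective selection.

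### 1.1 Problem Formulation

System $\ell\in\{1,\dots,r\}$ has an unknown mean $y_\ell\in(0,\infty)^d$, and all objectives are minimized. Let $\mathcal P$ be the Pareto set of $y=(y_1,\dots,y_r)$. For a weight $w\in\mathbb R^d_+$, let
$$f(w,x)=\max_{k\le d}w_kx_k .$$

Given a budget $n$, a *procedure* takes $n$ replications one at a time. Each choice of system may depend on $n$, on all earlier output, and on external randomization. The procedure then returns a measurable rule $\delta$ that assigns a system $\delta(w)$ to each weight. For a weight distribution $\nu$, the loss and the *regret* are
$$\mathcal L=\int\Big[f(w,y_{\delta(w)})-\min_\ell f(w,y_\ell)\Big]\nu(dw),\qquad R_n(y)=E_y[\mathcal L].$$

Let $N_\ell$ be the number of replications given to system $\ell$, and let $N_0=\sum_{j\notin\mathcal P}N_j$. We regard each system as an infinite stream of replications and write $\bar Y_\ell(m)$ for the mean of its first $m$.

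### 1.2 Assumptions

**Assumption 1** Replications are independent, and those of system $\ell$ are $N(y_\ell,\Sigma_\ell)$. The matrices $\Sigma_\ell$ are known and positive definite.

The objectives may be correlated, and the matrices may differ between systems. We write $\sigma^2_{\ell k}$ for the diagonal entries of $\Sigma_\ell$, and $\|v\|_\ell^2=v^\top\Sigma_\ell^{-1}v$.

**Assumption 2** The distribution $\nu$ has a density $p$ on $\mathbb R_+^d$. It is the restriction of a smooth, compactly supported function that vanishes near the origin. Every ray in the open orthant meets $\{p>0\}$.

Since $f$ is homogeneous in $w$, this covers every smooth positive density on the simplex: multiply the weight by a suitable independent radius with mean one. Let $\mathcal W$ be the support of $\nu$.

**Assumption 3** The configuration $y$ is *regular*. That is, $|\mathcal P|\ge2$, no two Pareto systems agree on any objective, and each non-Pareto system is strictly worse on all objectives than some Pareto system.

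Regular configurations form an open set on which $\mathcal P$ is locally constant. Almost every configuration with $|\mathcal P|\ge2$ is regular.

## 2 ALLOCATION LAWS UNDER SCALARIZED REGRET

### 2.1 Pareto Systems

For distinct $i,j\in\mathcal P$ and objectives $k\ne l$, let $F_{ik,jl}$ be the set of $w\in\mathbb R^d_+$ such that
$$w_ky_{ik}=w_ly_{jl}=f(w,y_i)=f(w,y_j)=\min_\ell f(w,y_\ell).$$
On this set, systems $i$ and $j$ tie for best through objectives $k$ and $l$. With $dA$ denoting surface measure, define
$$c_i(y)=\frac12\sum_{j\in\mathcal P\setminus\{i\}}\ \sum_{k\ne l}\frac{\sigma_{ik}^2}{\sqrt{y_{ik}^2+y_{jl}^2}}\int_{F_{ik,jl}}w_k^2\,p(w)\,dA(w). \tag{1}$$
The *square-root law* and its value are
$$\alpha_i^*(y)=\frac{\sqrt{c_i(y)}}{\sum_{j\in\mathcal P}\sqrt{c_j(y)}},\qquad C(y)=\Big(\sum_{i\in\mathcal P}\sqrt{c_i(y)}\Big)^2 .$$
These quantities depend only on the Pareto means $y_{\mathcal P}$.

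For $x\in\mathbb R^{\mathcal P\times d}$ and positive reals $N=(N_i)_{i\in\mathcal P}$, take independent $\xi_i\sim N(0,\Sigma_i/N_i)$ and put
$$b(x,N)=\int\Big[\min_{i\in\mathcal P}Ef(w,x_i+\xi_i)-E\min_{i\in\mathcal P}f(w,x_i+\xi_i)\Big]\nu(dw).$$
This is the value of perfect information that remains when the Pareto means are known up to the errors $\xi_i$. Our benchmark is
$$\beta_n(y)=b\big(y_{\mathcal P},\,n\alpha^*(y)\big).$$

### 2.2 Non-Pareto Systems

Let $G(y)$ be the open set of points that strictly exceed some Pareto mean on all objectives. Define
$$S_j(y)=\min_{x\notin G(y)}\tfrac12\|x-y_j\|_j^2\quad(j\notin\mathcal P),\qquad D(y)=\sum_{j\notin\mathcal P}\frac{2}{S_j(y)} .$$
The number $S_j$ is the score of Applegate et al. (2020). It is positive and continuous at regular configurations.

### 2.3 A Sequential Procedure

Set
$$m_0=\lceil\sqrt{\ln n}\,\rceil,\quad m_1=\lceil\ln^2n\rceil,\quad m_2=\Big\lceil \frac{n}{2r\sqrt{\ln n}}\Big\rceil,\quad \eta_n=(\ln n)^{-1/8},\quad h_n=2\ln n+\sqrt{\ln n}.$$

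**Procedure SR**

1. Take $m_0$ replications of every system, and let $A$ be the estimated Pareto set. Bring each member of $A$ to $m_1$ replications. Let $\hat G$ be the set of points that, for some $i\in A$, strictly exceed $\bar Y_i(m_1)+\eta_n\mathbf 1$ on all objectives.
2. Sample each $j\notin A$ one replication at a time, up to a total of $m_1$. Discard it at the first $m\ge m_0$ for which
$$m\min_{x\notin\hat G}\tfrac12\|x-\bar Y_j(m)\|_j^2\ge h_n .$$
Let $\hat{\mathcal P}$ be the Pareto set of the estimates $\bar Y_\ell(m_1)$ of the systems not discarded.
3. Bring each member of $\hat{\mathcal P}$ to $m_2$ replications, and evaluate the square-root law at these estimates to get $\hat\alpha$. Let $n'$ be $n$ minus the replications spent outside $\hat{\mathcal P}$. Bring each $i\in\hat{\mathcal P}$ to within one of $\hat\alpha_in'$ replications, exhausting the budget.
4. With $X_i=\bar Y_i(N_i)$ held fixed, return
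$$\delta(w)\in\arg\min_{i\in\hat{\mathcal P}}E_\xi f(w,X_i+\xi_i),\qquad \xi_i\sim N(0,\Sigma_i/N_i).$$

If a step is undefined or infeasible, the procedure finishes arbitrarily.

### 2.4 Main Result

A procedure that simply guesses $y$ has zero regret there, so lower bounds need some averaging. A *local prior* at a regular configuration $y^0$ holds the non-Pareto means fixed and gives the Pareto means a $C^2$ density $\pi$. Its support lies in a small ball about $y^0_{\mathcal P}$, specified in §3, and may be arbitrarily small. We write $R_n(\pi)$ and $\beta_n(\pi)$ for averages under $\pi$, and $P_\pi,E_\pi$ for the joint law of the means and the data.

For $0<\gamma<2$, call a procedure *$\gamma$-efficient* if
$$R_n(\pi)\le\beta_n(\pi)+O(n^{-\gamma})$$
for every local prior at every regular configuration. Call it *uniformly efficient* if this holds for all $\gamma<2$.

**Theorem 1** Let Assumptions 1 and 2 hold, and let $\pi$ be a local prior at a regular configuration. As $n\to\infty$, the following hold.

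(i) Uniformly on the support of $\pi$, $\beta_n(y)=C(y)/n+O(n^{-3/2})$. Every procedure, even one designed for $\pi$, satisfies $R_n(\pi)\ge\beta_n(\pi)-O(n^{-2})$.

(ii) Procedure SR satisfies
$$R_n(\pi)=\beta_n(\pi)+E_\pi[C(y)D(y)]\,\frac{\ln n}{n^2}+o\Big(\frac{\ln n}{n^2}\Big). \tag{2}$$
In particular, it is uniformly efficient. Moreover, at every regular $y$ it satisfies $nR_n(y)\to C(y)$ and $E_y[N_j]/\ln n\to2/S_j(y)$ for $j\notin\mathcal P$.

(iii) Every $\gamma$-efficient procedure satisfies
$$P_\pi\{N_j\le t\ln n/S_j(y)\}\to0\qquad\text{for all }j\notin\mathcal P\text{ and }t<\gamma .$$
Every uniformly efficient procedure satisfies (2) with "$\ge$" in place of "$=$".

(iv) Every uniformly efficient procedure that satisfies (2) obeys both laws:
$$E_\pi\sum_{i\in\mathcal P}\Big(\frac{N_i}{n}-\alpha_i^*(y)\Big)^2=o\Big(\frac{\ln n}{n}\Big),\qquad E_\pi\Big|\frac{N_j}{\ln n}-\frac2{S_j(y)}\Big|\to0\quad(j\notin\mathcal P).$$

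Thus a procedure can improve on the logarithmic term of Procedure SR under one local prior only if, for some $\gamma<2$, its excess regret under some local prior fails to be $O(n^{-\gamma})$.

The expansion in §3.1 also gives
$$\beta_n+CD\,n^{-2}\ln n=\beta_{n-D\ln n}+o(n^{-2}\ln n).$$
Not knowing the Pareto set therefore costs $D\ln n$ replications, a deficiency in the sense of Hodges and Lehmann (1970). When $d=2$, the right side equals $C/(n-D\ln n)+o(n^{-2}\ln n)$.

## 3 REFORMULATION OF THE REGRET

We show that, up to $O(n^{-2})$, the regret of any procedure is bounded below by the function $b$ evaluated at its sample sizes. Throughout, $\varepsilon=n^{-1/2}$ and $y^0$ is a fixed regular configuration.

Let $U_t$ be the closed ball of radius $t\rho$ about $y^0_{\mathcal P}$. We take $\rho>0$ so small that, for Pareto means in $U_4$:

- the configuration remains regular with the same Pareto set;
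- each non-Pareto system is strictly dominated by one fixed Pareto system;
- the localization in Step 1 below holds.

Local priors are supported in $U_1$. The letter $K$ denotes constants that depend on neither $n$ nor the procedure.

### 3.1 Expansion of the Benchmark

Chebyshev scalarization has kinks, so for $d\ge3$ the expansion of $b$ may contain a term of order $n^{-3/2}$. This is larger than the term we want to identify. The key point is that it is Lipschitz in both the means and the allocation, so that adaptive sampling can gain only $O(n^{-2})$ from it.

**Lemma 1** The functions $c_i$ are smooth and positive on $U_3$. For each $\kappa\in(0,1)$, uniformly over $\theta=(x,a)\in U_3\times[\kappa,1]^{\mathcal P}$,
$$b(x,na)=\varepsilon^2\sum_{i\in\mathcal P}\frac{c_i(x)}{a_i}+\varepsilon^3e_n(x,a)+O(\varepsilon^4), \tag{3}$$
where $e_n$ is bounded and Lipschitz, uniformly in $n$.

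*Proof.* **Step 1: localization.** Fix $w^0\in\mathcal W$ and let $t_0=\min_{i\in\mathcal P}f(w^0,y_i^0)>0$. Let $I$ be the set of minimizing systems. For $i\in I$, define the *block*
$$B_i=\{k:w^0_ky^0_{ik}=t_0\}.$$
The blocks are disjoint, because Pareto systems differ on every objective. Let $B$ be their union.

For $(w,z)$ near $(w^0,y^0_{\mathcal P})$, three properties hold:

- $f(w,z_i)=\max_{k\in B_i}w_kz_{ik}$ for $i\in I$;
- systems outside $I$ are worse than those in $I$ by a fixed margin;
- $w_k$ is bounded away from zero for $k\in B$.

Cover $\mathcal W$ by finitely many such neighborhoods, choose $\rho$ so that the three properties hold for $z\in U_4$, and take a smooth partition of unity.

In one neighborhood, change variables to $u_k=w_kx_{ik}$ for $k\in B_i$, and integrate out the other coordinates of $w$. The resulting density $\Pi(u,x)$ is smooth, and its support in $u$ lies in a fixed compact subset of $(0,\infty)^B$. Put
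$$V_k=u_k(1+\xi_{ik}/x_{ik})\quad(k\in B_i),\qquad M_i(v)=\max_{k\in B_i}v_k .$$
Since $P\{|\xi|>\rho\}$ is exponentially small, this neighborhood contributes $\int g\,\Pi\,du+O(\varepsilon^4)$ to $b$, where
$$g(u,\theta)=\min_{i\in I}EM_i(V)-E\min_{i\in I}M_i(V).$$
Write $\xi_i=\varepsilon a_i^{-1/2}\Sigma_i^{1/2}\zeta_i$ with $\zeta$ standard normal. Then both $V-u$ and its derivative in $\theta$ are bounded by $K\varepsilon|\zeta|$.

**Step 2: ties between two coordinates.** For $k<l$ in different blocks, let
$$g_{kl}=\min(u_k,u_l)-E\min(V_k,V_l).$$
Let $\chi_{kl}(u)$ indicate the following event: after $u_l$ is replaced by $u_k$, coordinates $k$ and $l$ are the unique maxima of their blocks, and every other block has a larger maximum. This indicator depends on neither $u_l$ nor $\theta$.

Suppose $k\in B_i$ and $l\in B_j$. Then $V_k-V_l$ has variance $\varepsilon^2s^2$, where
$$s^2=\frac{u_k^2\sigma_{ik}^2}{x_{ik}^2a_i}+\frac{u_l^2\sigma_{jl}^2}{x_{jl}^2a_j}.$$
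Substitute $u_l=u_k+\varepsilon t$. Then $g_{kl}=\varepsilon s\,\psi(t/s)$, where $\psi(t)=E(Z-|t|)_+$ for a standard normal $Z$, and $\int\psi=1/2$. Hence
$$\int\chi_{kl}\,g_{kl}\,\Pi\,du=\varepsilon^2H(\varepsilon,\theta),\qquad H(\varepsilon,\theta)=\iint\chi_{kl}\,s\,\psi(t/s)\,\Pi\,dt\,du_{-l}.$$

On the support of $\Pi$, $s$ is bounded above and away from zero. The function $s\psi(t/s)$ is smooth in $s$, and it and its $s$-derivatives have Gaussian decay in $t$. So $H$ is smooth in $(\varepsilon,\theta)$ up to $\varepsilon=0$. It follows that $H(\varepsilon,\theta)-H(0,\theta)$ is $\varepsilon$ times a uniformly bounded and Lipschitz function of $\theta$, and
$$H(0,\theta)=\frac12\int\chi_{kl}\,s^2\,\Pi\,\big|_{u_l=u_k}\,du_{-l}.$$
Summing over pairs and neighborhoods and returning to the variables $w$ gives $\sum_ic_i(x)/a_i$, with $c_i$ as in (1). This also shows that $c_i$ is smooth.

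**Step 3: the remainder.** Let $h=g-\sum_{k<l}\chi_{kl}g_{kl}$. Let $\tau=\tau(u)$ be the smallest range of three coordinates of $u$, capped at $1$, with $\tau=1$ if $|B|\le2$. Call a function of $\theta$ *negligible* if both its size and its Lipschitz constant are at most $K\varepsilon\exp\{-\tau^2/(K\varepsilon^2)\}$.

We claim that $h$ is negligible for almost every $u$. For $t<1$, the set $\{\tau\le t\}$ has volume $O(t^2)$ within the support of $\Pi$. The claim therefore implies that $\int h\,\Pi\,du$ is $O(\varepsilon^3)$ with Lipschitz constant $O(\varepsilon^3)$, which proves (3).

Fix a large constant $K_0$. If $\tau\le K_0\varepsilon$, the claim follows from the bounds on $V-u$ in Step 1. Suppose $\tau>K_0\varepsilon$, and let $Q$ be the cube of radius $\tau/20$ about $u$. We use the following fact.

> If two Lipschitz functions agree on $Q$, the difference of their expectations at $V$ is negligible.

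Indeed, the two functions agree at $V$ for all $\theta$ unless $|\zeta|>\tau/(K\varepsilon)$. On that event, their difference and its Lipschitz constant in $\theta$ are at most $K\varepsilon|\zeta|$.

Assume the coordinates of $u$ are distinct, and let $\min_{i'}M_{i'}(u)=u_k$ with $k\in B_i$. At most one other coordinate lies within $\tau/3$ of $u_k$. Let $J$ be the set of blocks whose maximum is less than $u_k+\tau/3$. Blocks outside $J$ do not affect $\min_{i'}M_{i'}$ on $Q$. For $K_0$ large, they do not affect $\min_{i'}EM_{i'}(V)$ either. There are two cases.

- If $J=\{i\}$, then $g$ is negligible.
- Otherwise $J=\{i,j\}$, and block $j$ has its maximum at a coordinate $l$ within $\tau/3$ of $u_k$. All other coordinates of these two blocks are at most $u_k-\tau/3$. On $Q$ we then have $M_i(v)=v_k$ and $M_j(v)=v_l$. Hence $EM_i(V)-u_k$ and $EM_j(V)-u_l$ are negligible, and so is $g-g_{kl}$.

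Now consider any pair $k',l'$ in the sum defining $h$. If $|u_{k'}-u_{l'}|\ge\tau/3$, their minimum is linear on $Q$, so $g_{k'l'}$ is negligible. Otherwise every other coordinate is more than $2\tau/3$ from both. Then $\chi_{k'l'}=1$ exactly when the second case holds with $\{k',l'\}=\{k,l\}$. This proves the claim.

**Step 4: positivity.** In the open orthant, the weights for which $i$ is the unique minimizer form an open cone containing $(1/x_{i1},\dots,1/x_{id})$. Another Pareto system has a disjoint nonempty open cone. The boundary of the first cone therefore has positive surface measure, and it is covered by the cones $F_{ik,jl}$. Assumption 2 gives $c_i>0$. ∎

When $d=2$, the remainder in Step 3 is exponentially small. Also $\partial_\varepsilon H(0,\theta)=0$, because its integrand is odd in $t$. Thus $\beta_n=C/n+O(n^{-2})$ in that case.

From now on, fix $\kappa=\min\{\alpha_i^*(x)^2/8:i\in\mathcal P,\ x\in U_3\}$.

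### 3.2 From Regret to the Benchmark

For a rule $\delta$ with values in $\mathcal P$ and any $z\in\mathbb R^{\mathcal P\times d}$, put
$$L(\delta,z)=\int\Big[f(w,z_{\delta(w)})-\min_{i\in\mathcal P}f(w,z_i)\Big]\nu(dw).$$
Then $b(x,N)=\min_\delta EL(\delta,x+\xi)$. The minimum is attained by the rule of Step 4 of Procedure SR, applied to $\mathcal P$ with estimates $x$. We denote that rule by $\delta_x$.

Call $\delta$ *$t$-optimal at $x$* if $f(w,x_{\delta(w)})\le\min_{i\in\mathcal P}f(w,x_i)+t$ for all $w\in\mathcal W$. The next lemma is a margin bound of the kind used in classification (Audibert and Tsybakov 2007).

**Lemma 2** If $x\in U_3$ and $\delta$ is $t$-optimal at $x$, then $L(\delta,z)\le K(t+|z-x|)^2$ for all $z$.

*Proof.* Let $t'=t+K|z-x|$. The integrand is at most $t'$, and it vanishes unless two systems are within $t'$ of the minimum at $x$. That requires $|w_kx_{ik}-w_lx_{jl}|\le t'$ for some $i\ne j$ and some $k,l$. By regularity, the vectors $x_{ik}e_k-x_{jl}e_l$ are bounded away from zero. Each such slab therefore has $\nu$-measure at most $Kt'$. ∎

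**Lemma 3** Consider any sequential sampling scheme with a bounded number of replications and a final rule $\delta$ with values in $\mathcal P$. Let $\mathcal A$ be an event determined by the data on which $\kappa n\le N_i\le n$ for all $i\in\mathcal P$. Then
$$E_\pi[L(\delta,y_{\mathcal P})1_{\mathcal A}]\ge E_\pi[b(y_{\mathcal P},N)1_{\mathcal A}]-Kn^{-2}.$$
If $\delta=\delta_X$ on $\mathcal A$, where $X_i=\bar Y_i(N_i)$, the two expectations differ by at most $Kn^{-2}$.

*Proof.* First fix $x\in U_2$ and $N\in[\kappa n,n]^{\mathcal P}$. Write $b(\cdot)=b(\cdot,N)$, and let $\Gamma$ be the covariance matrix of $\xi$. We show that
$$\min_\delta E[L(\delta,x+\xi)\pi(x+\xi)]\ge\pi(x)b(x)-K\varepsilon^4, \tag{4}$$
$$E[L(\delta_x,x+\xi)\pi(x+\xi)]\le\pi(x)b(x)+K\varepsilon^4, \tag{5}$$
$$E[b(x+\xi)\pi(x+\xi)]=\pi(x)b(x)+O(\varepsilon^4). \tag{6}$$
Equation (6) follows from (3), because $\pi c_i$ is $C^2$, $\pi e_n$ is Lipschitz, and $E\xi=0$.

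*A tilting inequality.* Let $\delta$ be $O(\varepsilon)$-optimal at $x$, and abbreviate $L=L(\delta,x+\xi)$. Lemma 2 gives $L\le K(\varepsilon+|\xi|)^2$, so by Taylor's theorem
$$E[L\,\pi(x+\xi)]=\pi(x)EL+\nabla\pi(x)\cdot E[L\xi]+O(\varepsilon^4). \tag{7}$$
For $|\lambda|\le1/\varepsilon$, the density of $N(\Gamma\lambda,\Gamma)$ relative to $N(0,\Gamma)$ is $\exp(\lambda\cdot\xi-\lambda^\top\Gamma\lambda/2)$. This differs from $1+\lambda\cdot\xi$ by at most $K|\lambda|^2(\varepsilon^2+|\xi|^2)e^{|\xi|/\varepsilon}$. Under the shifted law, every rule has expected loss at least $b(x+\Gamma\lambda)$. By (3), this is at least $b(x)-K\varepsilon^4(1+|\lambda|)$. Therefore
$$EL+\lambda\cdot E[L\xi]\ge b(x)-K\varepsilon^4(1+|\lambda|^2). \tag{8}$$

*Proof of (5).* The rule $\delta_x$ is $O(\varepsilon)$-optimal at $x$ and has $EL=b(x)$. Applying (8) to all unit vectors $\lambda$ gives $|E[L\xi]|\le K\varepsilon^4$. Now (7) gives (5).

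*Proof of (4).* Fix a large constant $K_1$. If $\pi(x)\le K_1\varepsilon^2$, then $\pi(x)b(x)=O(\varepsilon^4)$ and there is nothing to prove.

Otherwise we use the inequality $|\nabla\pi|^2\le K\pi$, which holds for nonnegative functions with bounded second derivatives. For $K_1$ large, the vector $\lambda=\nabla\pi(x)/\pi(x)$ satisfies $|\lambda|\le1/\varepsilon$, and
$$E\pi(x+\xi)\ge\pi(x)/2,\qquad E[|\xi|\pi(x+\xi)]\le K\varepsilon\pi(x).$$
The minimizing rule in (4) selects, for each $w$, a system minimizing $E[f(w,x_i+\xi_i)\pi(x+\xi)]$. By the last display, it is $O(\varepsilon)$-optimal at $x$. Combining (7), (8) and $\pi(x)|\lambda|^2\le K$ gives (4).

*Integration over the data.* Under any sequential scheme, the likelihood depends on $y_{\mathcal P}$ only through the product of the $N(X_i,\Sigma_i/N_i)$ densities evaluated at $y_i$. So there is a measure $\mu$ on the data in $\mathcal A$, not depending on $y_{\mathcal P}$, such that for every $F\ge0$,
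$$\int E_y[F(\text{data},y_{\mathcal P})1_{\mathcal A}]\,dy_{\mathcal P}=\int E_\xi F(\text{data},X+\xi)\,d\mu .$$
Taking $F=1\{y_{\mathcal P}\in U_3\}$ shows that $\mu\{X\in U_2\}\le2\operatorname{vol}(U_3)$ for large $n$. Integrating (4)–(6) over $\{X\in U_2\}$ proves both assertions on that event.

Finally, $\mathcal A\cap\{X\notin U_2\}$ has exponentially small $P_\pi$-probability, by a union bound over sample sizes $m\ge\kappa n$. Since $L$ and $b$ are bounded on the support of $\pi$, this event contributes $O(n^{-2})$. ∎

## 4 OPTIMAL SEQUENTIAL ALLOCATION

Write $a=(N_i/n)_{i\in\mathcal P}$ and $\alpha^*=\alpha^*(y)$. Since $c_i=C\alpha_i^{*2}$ and $\sum_ia_i=1-N_0/n$, we have the identity
$$\sum_{i\in\mathcal P}\frac{c_i}{a_i}=C\Big(1+\frac{N_0}{n}+\sum_{i\in\mathcal P}\frac{(a_i-\alpha^*_i)^2}{a_i}\Big). \tag{9}$$

### 4.1 A Bound for All Procedures

**Proposition 1** For every procedure and every event $\mathcal A$ determined by its data,
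$$E_\pi[\mathcal L1_{\mathcal A}]\ge E_\pi\Big[\Big(\beta_n(y)+\frac{C(y)N_0}{n^2}+\frac{C(y)|a-\alpha^*|^2}{2n}\Big)1_{\mathcal A}\Big]-Kn^{-2}.$$

*Proof.* Replace each non-Pareto recommendation by its fixed dominating system, which can only reduce the loss. After the procedure ends, give each Pareto system with $N_i<\kappa n$ enough free replications to reach $\lceil\kappa n\rceil$. Call the new counts $N'$. By Lemma 3, it suffices to show that $b(y_{\mathcal P},N')$ is at least the expression in parentheses, less $Kn^{-2}$.

If no replications were added, (3) and (9) give
$$b(y_{\mathcal P},N)\ge\beta_n+\frac{CN_0}{n^2}+\frac{C|a-\alpha^*|^2}{n}-Kn^{-3/2}|a-\alpha^*|-Kn^{-2}.$$
Here we used that $e_n$ is Lipschitz in $a$. The term $Kn^{-3/2}|a-\alpha^*|$ is at most $C|a-\alpha^*|^2/(2n)+O(n^{-2})$, as required.

If replications were added, some $N_i'\le2\kappa n$. By the choice of $\kappa$, $b(y_{\mathcal P},N')\ge4C/n-O(n^{-3/2})$. The expression in parentheses is at most $3C/n+O(n^{-3/2})$. ∎

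Lemma 1 and Proposition 1 prove Theorem 1(i).

### 4.2 Necessity of the Score Law

Let the procedure be $\gamma$-efficient. Fix $j\notin\mathcal P$ and $t<\gamma$, and choose $\eta>0$ with $t(1+\eta)<\gamma$.

**An alternative configuration.** Take a configuration $y^1$ in the support of $\pi$, and let $x$ attain $S_j(y^1)$. The point $x$ lies on the boundary of $G(y^1)$, so $x\ge y_i^1$ for some $i\in\mathcal P$.

If $x=y^1_i$, move it slightly in the direction $e_2-e_1$. Otherwise move it slightly in the direction $-\mathbf 1$. In both cases, the new point is strictly better than each Pareto mean on one objective and strictly worse on another. After a further small perturbation, we obtain a positive point $y'_j$ with two properties:

- replacing $y_j$ by $y_j'$ gives a regular configuration with Pareto set $\mathcal P\cup\{j\}$;
- $\frac12\|y'_j-y_j\|_j^2<(1+\eta)S_j(y^1)$.

Choose balls $O$ about $y^1_{\mathcal P}$ and $O'$ about $y_j'$ so small that $C^2$ densities supported in $O\times O'$ are local priors at the new configuration, and
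$$\sup_{x\in O'}\tfrac12\|x-y_j\|_j^2\le(1+\eta)\underline S,\qquad \underline S=\inf_OS_j .$$
Finitely many such balls $O$ cover the support of $\pi$. By a partition of unity, it suffices to treat one normalized piece $\pi_1\le K\pi$ supported in $O$. Let $\pi'=\pi_1\otimes\pi_2$, where $\pi_2$ is a smooth density supported in $O'$.

**Overlooking system $j$ must be rare.** If the balls are small enough, there are $q,\Delta>0$ with the following property. Throughout $O\times O'$, system $j$ beats every other system by at least $\Delta$ on a set of weights of measure at least $2q$. Define the event
$$\mathcal M=\big\{\nu\{w:\delta(w)=j\}\le q\big\}.$$
Under $\pi'$, the loss on $\mathcal M$ is at least $q\Delta$. Applying Proposition 1 to $\pi'$ and $\mathcal M^c$ gives
$$R_n(\pi')\ge\beta_n(\pi')+\big(q\Delta-O(1/n)\big)P_{\pi'}(\mathcal M)-O(n^{-2}).$$
By $\gamma$-efficiency,
$$P_{\pi'}(\mathcal M)=O(n^{-\gamma}). \tag{10}$$
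Under $\pi_1$, recommending $j$ costs at least a fixed positive amount at every weight in $\mathcal W$. Since $R_n(\pi_1)\le KR_n(\pi)\to0$, we have $P_{\pi_1}(\mathcal M)\to1$.

**Change of measure.** Let $m^*=t\ln n/\underline S$ and
$$\mathcal E=\mathcal M\cap\{N_j\le m^*\}\cap\big\{N_j|\bar Y_j(N_j)-y_j|\le(\ln n)^{3/4}\big\}.$$
Kolmogorov's maximal inequality gives $P_{\pi_1}\{N_j\le m^*\}\le P_{\pi_1}(\mathcal E)+o(1)$.

For $x\in O'$, the log-likelihood ratio of mean $y_j$ against mean $x$ is
$$\tfrac12N_j\|x-y_j\|_j^2+N_j(y_j-x)^\top\Sigma_j^{-1}\big(\bar Y_j(N_j)-y_j\big).$$
On $\mathcal E$, this is at most $t(1+\eta)\ln n+o(\ln n)$, uniformly in $x$. By (10),
$$P_{\pi_1}(\mathcal E)\le n^{t(1+\eta)+o(1)}P_{\pi'}(\mathcal M)\to0 .$$
This proves the first assertion of (iii).

**Consequences.** For a uniformly efficient procedure, we may let $t\uparrow2$. Then
$$E_\pi\big(2/S_j-N_j/\ln n\big)_+\to0\qquad(j\notin\mathcal P). \tag{11}$$
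Proposition 1, with $\mathcal A$ the whole sample space, now gives the lower bound in (iii).

If (2) also holds, the same proposition gives
$$\sum_{j\notin\mathcal P}E_\pi\Big[C\Big(\frac{N_j}{\ln n}-\frac2{S_j}\Big)\Big]+\frac{n}{2\ln n}E_\pi\big[C|a-\alpha^*|^2\big]\le o(1).$$
Since $C$ is bounded above and away from zero, this inequality and (11) prove (iv). ∎

### 4.3 Performance of Procedure SR

The probability bounds in this subsection are uniform over $y_{\mathcal P}\in U_1$.

**Screening is correct.** Let $\mathcal E_1$ be the event that $|\bar Y_\ell(m_1)-y_\ell|_\infty\le\eta_n$ for all $\ell$. Its complement has probability at most $K\exp\{-(\ln n)^{7/4}/K\}=o(n^{-2})$.

On $\mathcal E_1$, no true Pareto mean belongs to $\hat G$. Discarding $i\in\mathcal P$ then requires $\frac m2\|\bar Y_i(m)-y_i\|_i^2\ge h_n$ for some $m\le m_1$. This has probability at most
$$m_1P\{\chi^2_d\ge2h_n\}\le Km_1h_n^{d/2}e^{-h_n}=o(n^{-2}).$$
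If $\mathcal E_1$ holds and no Pareto system is discarded, then $\hat{\mathcal P}=\mathcal P$ for large $n$. Consequently the event
$$\mathcal G=\big\{\hat{\mathcal P}=\mathcal P,\ (\bar Y_i(m_2))_{i\in\mathcal P}\in U_2\big\}$$
satisfies $P(\mathcal G^c)=o(n^{-2})$.

**The non-Pareto counts.** On $\mathcal G$, every $j\notin\mathcal P$ has $N_j\le m_1$. Let $\mathcal E_2$ be the event that $A=\mathcal P$ and $|\bar Y_\ell(m)-y_\ell|_\infty\le\eta_n$ for all $\ell$ and all $m\ge m_0$. A union bound gives
$$P(\mathcal E_2^c)\le K\eta_n^{-2}\exp\{-(\ln n)^{1/4}/K\}=o(1/m_1).$$

The distance from a point to the complement of $\hat G$ is Lipschitz in that point and in the points that define $\hat G$. On $\mathcal E_2$, the statistic in Step 2 is therefore $m(S_j(y)+o(1))$, uniformly in $m\ge m_0$. So system $j$ is discarded after $(2+o(1))\ln n/S_j(y)$ replications, and
$$E_y[N_j1_{\mathcal G}]=(2+o(1))\ln n/S_j(y). \tag{12}$$
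The same formula holds for $E_y[N_j]$, because $nP(\mathcal G^c)\to0$.

**The Pareto counts.** On $\mathcal G$ and for large $n$, Step 3 is feasible and gives $N_i\ge\kappa n$ for all $i\in\mathcal P$. Since $\alpha^*$ is Lipschitz on $U_2$,
$$E_y\big[|a-\alpha^*|^21_{\mathcal G}\big]\le K/m_2+K(m_1/n)^2=O\big(\sqrt{\ln n}/n\big). \tag{13}$$

**The averaged regret.** On $\mathcal G$ the procedure returns $\delta_X$, and on $\mathcal G^c$ its loss is bounded. Lemma 3 gives
$$R_n(\pi)=E_\pi[b(y_{\mathcal P},N)1_{\mathcal G}]+O(n^{-2}).$$
By (3) and (9), on $\mathcal G$,
$$b(y_{\mathcal P},N)=\beta_n(y)+\frac{C(y)N_0}{n^2}+O\Big(\frac{|a-\alpha^*|^2}{n}+\frac1{n^2}\Big).$$
Substituting (12) and (13) proves (2).

**The regret at a fixed configuration.** Take $y^0=y$ and write $X=y_{\mathcal P}+\varepsilon v$. We claim that, uniformly for bounded $v$ and $a\in[\kappa,1]^{\mathcal P}$,
$$nL(\delta_X,y_{\mathcal P})\to\frac12\sum\int_{F_{ik,jl}}\frac{(w_kv_{ik}-w_lv_{jl})^2}{\sqrt{y_{ik}^2+y_{jl}^2}}\,p\,dA, \tag{14}$$
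where the sum is over unordered pairs $\{(i,k),(j,l)\}$.

Use the coordinates of Lemma 1 with $x=y_{\mathcal P}$. The integrand of $L$ is $O(\varepsilon)$, so the set $\{\tau\le\varepsilon^{3/4}\}$ contributes $O(\varepsilon^{5/2})$. Off this set, apply the two cases in Step 3 of that proof. If $J$ has one block, the recommendation is correct. If it has two, the values compared by $\delta_X$ are $w_kX_{ik}$ and $w_lX_{jl}$, up to $O(\varepsilon^2)$. The recommendation is then wrong when $u_l-u_k$ lies between $0$ and $\varepsilon(w_kv_{ik}-w_lv_{jl})+O(\varepsilon^2)$, at a cost of $|u_l-u_k|$. Integrating over $u_l$ gives (14).

By (13) and Anscombe's theorem, the $v_i$ converge jointly in distribution to independent $N(0,\Sigma_i/\alpha_i^*)$ vectors. Lemma 2 gives $nL\le K(1+|v|)^2$ on $\mathcal G$. Doob's inequality for the reverse martingales $\bar Y_i(m)$, $m\ge\kappa n$, bounds $E[|v|^41_{\mathcal G}]$ uniformly in $n$. We may therefore take expectations in (14), which gives
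$$nR_n(y)\to\sum_{i\in\mathcal P}c_i/\alpha_i^*=C(y).$$
This completes the proof of Theorem 1. ∎

## 5 CONCLUDING REMARKS

Under scalarized regret, the two classes of systems play different roles. The Pareto systems determine the leading term, and their optimal shares depend on the covariance matrices only through the marginal variances. The non-Pareto systems determine the logarithmic term, through scores that use the full correlation structure.

Non-convex optimization enters only through these scores, and it can be avoided at a price of order $n^{-2}\ln n$. In Step 2, replace the minimum by its lower bound
$$\max_{i\in A}\ \min_k\frac{(\bar Y_{jk}(m)-\bar Y_{ik}(m_1)-\eta_n)_+^2}{2\sigma_{jk}^2}.$$
The argument of §4.3 then proves Theorem 1(ii) with $S_j$ replaced by $\max_{i\in\mathcal P}\min_k(y_{jk}-y_{ik})_+^2/(2\sigma_{jk}^2)$. The leading constant is unchanged.

Theorem 1 is asymptotic in the budget, with the systems and objectives fixed, and its error terms are not uniform as the means approach a non-regular configuration. Its lower bounds and second-order statements concern local averages. It does not optimize the probability of misclassification. Unknown covariances and non-normal output are left open.
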